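# A Short Convergence Proof for Weighted Tree Search in Finite-Horizon POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo Tree Search is used to plan sensor observations under partial observability. Fedeler, Holzinger and Whitacre state polynomial error bounds, holding exponentially surely, for a search that widens progressively and revisits observations according to their likelihood. This paper gives a short, elementary proof for the same search with the same exponents. It assumes a finite horizon, bounded rewards, a regularity hypothesis on sampled actions, and bounded normalized weights, as Gaussian likelihoods have. The proof writes down the selection rule at the last visit to each child and sums over the children.

The original statement needs one correction. In general, the estimates converge to the optimal value of a reweighted model. Under the assumptions above, the original claim holds with its stated rates when the weights are unbiased, and it is false otherwise. A Gaussian counterexample is given.

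## 1. INTRODUCTION

Maintaining a catalog of space objects requires a sequence of pointing decisions, each made with uncertain knowledge of the objects. Fedeler, Holzinger and Whitacre [1] model this task as a Partially Observable Markov Decision Process (POMDP) and solve it by Monte Carlo Tree Search (MCTS). Their main theoretical claim is that a node visited $N$ times estimates its optimal value to within $CN^{-\gamma}$, except with probability at most $C\exp(-hN^\eta)$. The exponent $\gamma$ is given by a recursion over the levels of the tree.

The closest earlier work is that of Auger, Couëtoux and Teytaud [2], who treat fully observable problems with unweighted transitions. The argument of [1] extends theirs. Later analyses concern other settings or other algorithms. Shah et al. [3] obtain polynomial tail bounds for finitely branching trees, and Lim et al. [4] study weighted sparse sampling of fixed width. More recently, Kong and Indelman [5] give finite-time bounds for POMDP searches with finitely many actions and a Voronoi partition of the observations.

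The route taken in [1, 2] first controls how often each child is visited. It uses two-sided estimates for the visits to observations, an exploration lemma bounding the visits to actions from below, and a further estimate for the visits spent on poor actions. To handle weights, [1] adds moment calculations and Samuelson's inequality.

The contribution here is a proof that needs none of these. Apart from a negligible number of visits, the search is accounted for by children that won the selection rule at their last visit. Summing those winning inequalities handles both kinds of node. The only concentration result used is Hoeffding's inequality [6], and no lemma of [1] or [2] is invoked.

Several ingredients are borrowed. The induction over levels comes from [2], as does the idea of discarding an initial period during which a good action is sampled. Examining the last pull of an arm, summing bonuses by concavity, and drawing all randomness in advance are standard devices for bandits [7, 8]. The rule for revisiting observations is Adams's method of apportionment [9], applied to a growing list of recipients.

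Section 2 specifies the search. Section 3 states and proves the theorem. Section 4 gives examples concerning the assumptions on the weights, and Section 5 discusses the rates.

## 2. DECISION PROCESSES AND TREE SEARCH

### 2.1 Partially Observable Markov Decision Processes

Fix a horizon $D$ and a discount $\Gamma\in[0,1]$. Taking action $a$ from belief $b$ produces an observation $y$ with likelihood $Z(y\mid b,a)$. The triple $(b,a,y)$ determines a reward $r$ and a new belief $b'$. Beliefs carry the number of remaining steps. The optimal value is zero when no steps remain, and otherwise

$$V^*(b)=\sup_a V^*(b,a),\qquad V^*(b,a)=E_{y\sim Z}\big[r+\Gamma V^*(b')\big].\tag{1}$$

States, actions and observations may be continuous. All functions that are integrated are assumed measurable.

### 2.2 Monte Carlo Tree Search

The search analyzed in Section 3 of [1] has the following parts. We allow general sampling laws and weights, since this costs nothing.

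1. **Nodes.** Belief nodes $b$ alternate with action nodes $(b,a)$. In [1] these are called observation nodes and decision nodes. A belief with $j$ steps remaining has *height* $2j$, and its children have height $2j-1$.

2. **Sampling.** The children of a given node are drawn independently from a fixed law. At a belief node, this is the rollout policy. At an action node, an observation is drawn from a law $q(\cdot\mid b,a)$ and receives a weight $\omega(b,a,y)\ge0$. The choice in [1] is $q=Z$ and $\omega\propto Z$.

3. **Progressive widening.** *Time* $s$ at a node is the moment when it has completed $s$ visits. At height $\ell$, the next visit opens a new child if $\lfloor (s+1)^{\alpha_\ell}\rfloor>\lfloor s^{\alpha_\ell}\rfloor$. Thus at time $s$ there are $\lfloor s^{\alpha_\ell}\rfloor$ children, whose visit counts $m_i$ are positive and sum to $s$.

4. **Selection.** Let $X_i(m)$ be the average of the first $m$ returns collected through child $i$. If no child is opened at time $s$, the visit goes to the first child maximizing
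$$\frac{\omega_i}{m_i}\ \text{ at an action node},\qquad X_i(m_i)+c\sqrt{\frac{s^{e_\ell}}{m_i}}\ \text{ at a belief node}.\tag{2}$$
Here $c>0$ is a constant, equal to 1 in [1].

5. **Backpropagation.** A node of height zero returns 0. Any other belief node returns what its chosen child returns. An action node returns $r_i$ plus $\Gamma$ times the return of its chosen child $i$. On the visit that opens this child, an independent rollout may be used in place of entering it. The estimate $V_N(z)$ is the average of the first $N$ returns of node $z$.

We draw all children and all rollouts in advance. The successive returns of $z$ then depend only on the draws in its subtree. Hence $V_N(z)$ is defined for every $N$, whether or not the parent ever makes $N$ visits. Given the label $b$ or $(b,a)$ of $z$, it has the law of a search rooted at $z$. Probabilities concerning a node are conditional on its label.

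## 3. MODEL AND METHODOLOGY

We begin with the assumptions. The first is implicit in the use of Hoeffding's inequality in [1].

**Assumption 1: Bounded Rewards.** The rewards lie in a fixed bounded interval.

Shifting the rewards does not affect (2), and rescaling them only changes $c$. We therefore take $r\in[0,1/D]$, so that all returns lie in $[0,1]$.

**Assumption 2: Bounded Weights.** When scaled so that $E_q[\omega]=1$ at each action node, the weights are at most a constant $\Lambda$.

This scaling does not affect (2) either. Assumption 2 holds for the Gaussian likelihoods treated in [1], as Section 4.1 shows. As in [1], we take $\alpha_1=1$. The weights at height 1 are then never consulted, and we set $\omega=1$ there.

**Definition: Weighted Value.** Let $U=0$ at height zero, and otherwise

$$U(b)=\sup_a U(b,a),\qquad U(b,a)=E_{y\sim q}\big[\omega\,(r+\Gamma U(b'))\big].\tag{3}$$

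The weights are *unbiased* if $E_q[\omega\,(r+\Gamma V^*(b'))]=V^*(b,a)$ at every action node. By induction on height, this is equivalent to $U=V^*$ at every node.

**Assumption 3: Regularity.** There are $\theta>0$ and $p\ge1$ such that, at every nonterminal belief and for every $\Delta>0$, a sampled action satisfies

$$P\big(U(b,a)\ge U(b)-\Delta\big)\ge\min(1,\theta\Delta^p).\tag{4}$$

For unbiased weights, this is the regularity hypothesis of [1, 2].

**Definition: Exponentially Sure.** Following [2], an event depending on $N$ holds *exponentially surely* (e.s.) if it fails with probability at most $C\exp(-hN^\eta)$ for some $C,h,\eta>0$. Throughout, constants may depend on the parameters but not on $N$ or on the node.

**Definition: Admissible Parameters.** Let $\alpha_1=1$ and $0<\gamma_1<1/2$. At a height $\ell\ge2$, write $\alpha=\alpha_\ell\in(0,1)$, $e=e_\ell$, $\gamma=\gamma_\ell>0$ and $\beta=\gamma_{\ell-1}$. The parameters are *admissible* if

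$$\gamma\le(1-\alpha)\beta\qquad\text{for all }\ell\ge2,\tag{5}$$

$$2\gamma<\alpha(1-\gamma)\qquad\text{for odd }\ell\ge3,\tag{6}$$

$$p\gamma<\alpha(1-\gamma),\quad \gamma\le e\beta(1-\gamma),\quad 2\gamma\le1-\alpha-e\qquad\text{for even }\ell.\tag{7}$$

Table 1 lists the parameters of [1], where the last row is derived for $p=2$. We read the argument of Equation 30 there as the exponent of the children, as Section 3.5 of [1] does.

| Height | $\alpha$ | $e$ | $\gamma$ | Place in [1] |
|---|---|---|---|---|
| 1 | $1$ | | $\frac13$ | Section 3.5 |
| odd, $\ge3$ | $\frac{3\beta}{1+3\beta}$ | | $\frac{\beta}{1+3\beta}$ | Eqs. 17, 18 |
| odd, $\ge3$ (alternate) | $\frac{3\beta}{2+3\beta}$ | | $\frac{\beta}{4+6\beta}$ | Eqs. 22, 23 |
| even | $\frac{\beta}{1+4\beta}$ | $\frac{\alpha}{2p\beta}$ | $\frac{\beta(1+3\beta)}{1+4(1+4\beta)^2}$ | Eqs. 30, 32 |

Table 1: Parameters and convergence exponents of [1].

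**Theorem.** *Under Assumptions 1–3 and with admissible parameters, every node $z$ of height $1\le\ell\le2D$ satisfies*

$$|V_N(z)-U(z)|\le C_\ell N^{-\gamma_\ell}\qquad\text{exponentially surely in }N.$$

*The parameters of Table 1 are admissible for $1\le p\le2$.*

**Corollary.** *Suppose that Assumptions 1 and 2 hold, that (4) holds with $V^*$ in place of $U$, and that the parameters are admissible. If the weights are unbiased, then at every node of height $\ell\ge1$,*

$$|V_N(z)-V^*(z)|\le C_\ell N^{-\gamma_\ell}\qquad\text{exponentially surely in }N,$$

*which is the claim of [1]. If they are not, then at some node $V_N(z)$ converges almost surely to a number other than $V^*(z)$.*

The proof is by induction on height. At height 1, $V_N(z)$ is an average of $N$ independent rewards with mean $U(z)$. Hoeffding's inequality states that an average of $j$ independent variables in $[0,L]$ differs from its mean by more than $\varepsilon$ with probability at most $2\exp(-2j\varepsilon^2/L^2)$. So the error exceeds $N^{-\gamma_1}$ with probability at most $2\exp(-2N^{1-2\gamma_1})$, as required.

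### 3.1 Reduction to Last Visits

Fix a node $z$ of height $\ell\ge2$, and assume the bound at height $\ell-1$. We may take $N$ large, since small $N$ is absorbed in the constants. Write $V_N=V_N(z)$ and $U=U(z)$, and put

$$\varepsilon=N^{-\gamma},\qquad T=\varepsilon N,\qquad k=\lfloor N^\alpha\rfloor.$$

The goal is to show that $NV_N=NU+O(T)$ e.s. By (5) the exponents decrease with height, so $\beta<1/2$. Then (5) also gives $\alpha\le1-2\gamma$, and hence $k\le\varepsilon T$.

Let $z_i$ be the $i$th child, and let $N_i$ be its visit count at time $N$. Put $\mu_i=U(z_i)$ if $z$ is a belief node, and $\mu_i=r_i+\Gamma U(z_i)$ if $z$ is an action node. In both cases $\mu_i\in[0,1]$.

Using a rollout on the opening visit changes $X_i(m)$ by at most $1/m$. The induction hypothesis and a union bound therefore give

$$|X_i(m)-\mu_i|\le Cm^{-\beta}\qquad\text{for all }i\le k\text{ and }1/\varepsilon\le m\le N,\tag{8}$$

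except with probability at most $CN^2\exp(-hN^{\gamma\eta})$. So (8) holds e.s., and we work on this event. It covers all $m$ in the range at once, so it applies to random visit counts.

We have $NV_N=\sum_{i\le k}N_iX_i(N_i)$. Bound the error trivially for children with $N_i<1/\varepsilon$, and by (8) for the rest. Concavity and (5) give

$$\Big|NV_N-\sum_{i\le k}N_i\mu_i\Big|\le\frac k\varepsilon+C\sum_{i\le k}N_i^{1-\beta}\le T+Ck^\beta N^{1-\beta}\le(1+C)T.\tag{9}$$

Call child $i$ *late* if the last of its $N_i$ visits was awarded by rule (2) at a time $s\ge T$. At that time its count was $n_i=N_i-1\ge1$. Any other child either has a single visit or received all its visits among the first $\lceil T\rceil$. Removing the last visit of every child therefore shows that

$$\sum_{i\text{ late}}n_i\ge N-k-\lceil T\rceil\ge N-3T.\tag{10}$$

### 3.2 Consistency of Action Nodes

Let $\ell$ be odd, and let $(g_i)$ be any of the three sequences $(1)$, $(\mu_i)$ and $(1-\mu_i)$. The variables $\omega_ig_i$ are independent and lie in $[0,\Lambda]$. By (3), their mean $\bar g$ is $1$, $U$ or $1-U$, respectively.

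For $s\ge T$, the average of the first $\lfloor s^\alpha\rfloor\ge T^\alpha/2$ of them is within $\varepsilon$ of $\bar g$, except with probability at most $2\exp(-\varepsilon^2T^\alpha/\Lambda^2)$. By (6), $\varepsilon^2T^\alpha$ is a positive power of $N$. A union bound shows that e.s., for all three sequences and all integers $s\in[T,N]$,

$$\Big|\sum_{i\le s^\alpha}\omega_ig_i-s^\alpha\bar g\Big|\le\varepsilon s^\alpha+1\le2\varepsilon s^\alpha.\tag{11}$$

Consider a late child $i$ at the time $s$ of its last selection. It had the largest ratio of weight to count. That ratio is at least the total weight divided by the total count, so

$$\frac{\omega_i}{n_i}\ge\frac1s\sum_{j\le s^\alpha}\omega_j\ge(1-2\varepsilon)N^{\alpha-1}.$$

Sum the resulting bounds on $n_i$, using (10) and then (11) with $s=N$. For $\varepsilon\le1/4$,

$$\sum_{i\le k}N_ig_i\le3T+\frac{N^{1-\alpha}}{1-2\varepsilon}\sum_{i\le k}\omega_ig_i\le3T+N\,\frac{\bar g+2\varepsilon}{1-2\varepsilon}\le N\bar g+11T.$$

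Taking $g_i=\mu_i$ gives $\sum N_i\mu_i\le NU+11T$. Since $\sum N_i=N$, taking $g_i=1-\mu_i$ gives $\sum N_i\mu_i\ge NU-11T$. Together with (9), this proves the bound at $z$.

### 3.3 Consistency of Belief Nodes

Let $\ell$ be even. Every $\mu_i$ is at most $U$, so (9) gives $NV_N\le NU+(1+C)T$. The lower bound uses the three conditions of (7) in turn.

First, by (4), one of the first $\lfloor T^\alpha\rfloor$ children has $\mu_j\ge U-\varepsilon$, except with probability at most $\exp(-\theta\varepsilon^pT^\alpha/2)$. By the first condition, $\varepsilon^pT^\alpha$ is a positive power of $N$. So such a child $j$ exists e.s., and it is available at every time $s\ge T$.

Next, consider the score of this child at a time $s\in[T,N]$ when its count is $m$. The second condition gives $s^e\ge\varepsilon^{-1/\beta}$.

- If $m\le c^2\varepsilon^{-1/\beta}$, its bonus alone is at least $1\ge U$.
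- Otherwise $m\ge1/\varepsilon$, as $N$ is large, and (8) gives $X_j(m)\ge U-\varepsilon-Cc^{-2\beta}\varepsilon$.

In both cases the score is at least $U-C'\varepsilon$, where $C'=1+Cc^{-2\beta}$. Every late child $i$ matched or beat this score at its last selection, so

$$X_i(n_i)+c\sqrt{N^e/n_i}\ge U-C'\varepsilon.$$

Finally, multiply by $n_i$ and sum. Returns are nonnegative, so (10) and the Cauchy–Schwarz inequality give

$$NV_N\ge\sum_{i\text{ late}}n_iX_i(n_i)\ge NU-(3+C')T-c\sqrt{N^e\,kN}.$$

By the third condition, the square root is at most $N^{(1+\alpha+e)/2}\le T$. This proves the bound at $z$ and completes the induction.

### 3.4 Proof Conclusion

It remains to check Table 1. With $u=1/\gamma$ and $v=1/\beta$, condition (5) reads $(1-\alpha)u\ge v$, and (6) reads $\alpha(u-1)>2$. Condition (7) reads

$$\alpha(u-1)>p,\qquad e(u-1)\ge v,\qquad(1-\alpha-e)u\ge2.$$

**Odd heights.** Here $\alpha=3/(v+3)$ and $u=v+3$. So $(1-\alpha)u=v$ and $\alpha(u-1)=3-\alpha>2$.

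**Odd heights, alternate row.** Here $\alpha=3/(2v+3)$ and $u=4v+6$. So $(1-\alpha)u=4v$ and $\alpha(u-1)=6-\alpha>2$.

**Even heights.** Here $\alpha=1/(v+4)$ and $e=v/(2p(v+4))$, so $1-\alpha-e>1/2$. Any

$$u\ge2p(v+4)+1\tag{12}$$

therefore satisfies $\alpha(u-1)\ge2p$, $e(u-1)\ge v$ and $(1-\alpha-e)u>v+4$. These give (5) and (7). The value in the table is

$$u=\frac{v^2+4(v+4)^2}{v+3}=5v+17+\frac{13}{v+3}>4v+17,$$

which satisfies (12) for $p\le2$. The theorem is proved. ∎

For the corollary, unbiased weights give $U=V^*$, and the theorem applies directly. Otherwise, take an action node $z$ of least height at which unbiasedness fails. Then $U=V^*$ at all lower heights, while $U(z)\ne V^*(z)$. Assumption 3 thus holds below $z$, so the induction reaches $z$. By the Borel–Cantelli lemma, $V_N(z)\to U(z)$ almost surely. ∎

Summing the failure probabilities over $N\ge n$ shows that the bounds hold for all $N\ge n$ simultaneously, e.s. in $n$. They therefore also apply at the random visit count of a node inside a running search, once that count reaches $n$.

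## 4. EXAMPLES

### 4.1 Gaussian Likelihoods

Let $Z$ be the density of $\mathcal N(\hat y,\Sigma)$ in dimension $\kappa$, and take $q=Z$ and $\omega\propto Z$ as in [1]. The normalized weight is

$$\omega(y)=\frac{Z(y)}{\int Z^2}=2^{\kappa/2}\exp\Big(-\tfrac12(y-\hat y)^T\Sigma^{-1}(y-\hat y)\Big).$$

So Assumption 2 holds with $\Lambda=2^{\kappa/2}$, whatever the covariance. The weighted law $\omega Z$ is $\mathcal N(\hat y,\Sigma/2)$. The likelihood is counted once when an observation is drawn and again when it is revisited.

### 4.2 Unbiased Weights

These weights are nevertheless unbiased in a linear Gaussian model whose rewards and available actions depend on beliefs only through their covariances. The Kalman covariance update does not involve $y$. By induction, $V^*$ does not depend on the mean, so $r+\Gamma V^*(b')$ is constant in $y$. This is the linear idealization of the tasking problem in [1].

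In a general model, the weights $\omega=Z/q$ are unbiased and satisfy Assumption 2 whenever $Z\le\Lambda q$, provided $q=Z$ at height 1. One instance is likelihood weighting of uniformly drawn observations. Another is $q=Z$ with $\omega=1$, which revisits a least visited child.

### 4.3 Biased Weights

Let $D=2$, with a static hidden state $x\sim\mathcal N(0,1)$. The first step has one action and no reward. It observes $y=x+\nu$ with independent noise $\nu\sim\mathcal N(0,1)$. The second step guesses the sign of $x$, and its reward is the posterior probability of being correct. If the two guesses are sampled uniformly, then (4) holds for both $U$ and $V^*$ with $\theta=1/2$ and $p=2$.

The posterior is $\mathcal N(y/2,1/2)$, so the value after observing $y$ is $\Phi(|y|/\sqrt2)$, where $\Phi$ is the standard normal distribution function. The true law of $y$ is $\mathcal N(0,2)$. With the weights of [1], the weighted law is $\mathcal N(0,1)$. For a standard normal $G$, the values at the root are

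$$V^*=E\,\Phi(|G|)=\tfrac34,\qquad U=E\,\Phi(|G|/\sqrt2)<\tfrac34.$$

The search converges to the second number. So the claim of [1] cannot hold without a condition such as unbiasedness, even for Gaussian beliefs.

### 4.4 Heavy-Tailed Weights

It is remarked in [1] that the argument should extend to arbitrary distributions. Some restriction on the tails is needed, however.

At a node of height 3, take $q=Z=\frac34y^{-1/4}$ on $(0,1)$. The normalized likelihood weight is $\omega=\frac23y^{-1/4}$, and $P(\omega>t)=(2/(3t))^3$ for $t\ge2/3$. Let the reward be 1 if $\omega>2$ and 0 otherwise, with no later rewards. Then $U=1/9$ and $V^*=1/27$.

By independence and Markov's inequality, the event

$$\omega_1>2N^2,\qquad\omega_2+\dots+\omega_N\le2N$$

has probability at least $\frac12(3N^2)^{-3}$. On this event the first child wins every selection during the first $N$ visits, so $V_N\ge1-N^{\alpha_3-1}$. Neither $U$ nor $V^*$ is approached exponentially surely.

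## 5. DISCUSSION

The restriction $p\le2$ concerns only the exponent printed in [1]. For any $p\ge1$, the same formulas for $\alpha$ and $e$ are admissible with the exponent given by (12).

The theorem also yields better exponents under a different tuning. In Table 1, $1/\gamma$ grows by a factor of more than five at each even height, so the root exponent is below $5^{-D}$. Keep the first two rows of the table, and at even heights take

$$u=v+p+4,\qquad\alpha=\frac{p+1}{u-1},\qquad e=\frac v{u-1}.$$

Then $1-\alpha-e=2/(u-1)$ and $(1-\alpha)u>v+2$, so (5) and (7) hold. Under Assumptions 1–3, the root exponent becomes

$$\gamma_{2D}=\frac1{(p+7)D}.$$

Exponents of order $1/D$ are stated for the unweighted search in [2]. As in [1], we make no claim about the size of the constants, which depend on the horizon.

## 6. CONCLUSION

For finite-horizon problems with bounded rewards, bounded normalized weights and regular action sampling, the error exponents of [1] follow from one inequality per child, taken at its last visit. The limit of the search is the weighted value $U$. It agrees with the optimal POMDP value at every node exactly when the weights are unbiased, and in that case the bounds of [1] hold as stated.
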